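# A near-linear time FPTAS for take-or-leave minimization with nested knapsack constraints and polynomially growing leaving costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ weighted items must be taken or left. Taking an item costs an arbitrary non-decreasing function of the weight taken so far, and leaving it costs a non-decreasing function of the weight left so far. The taken weight is subject to nested knapsack constraints. For leaving costs that grow at most like a fixed power, Halman, Kellerer and Strusevich gave fully polynomial-time approximation schemes (FPTASs) for minimizing the total cost, with a best stated running time of $\tilde O(n^2/\varepsilon)$. Under the same growth assumption we give two deterministic FPTASs, with running times $\tilde O(n^{3/2}/\varepsilon)$ and $\tilde O(n/\varepsilon^{5/3})$. These bounds count unit-cost real operations and suppress powers of the logarithms of the numerical data and of $1/\varepsilon$. The second scheme evaluates the cost functions only $\tilde O(n/\varepsilon)$ times. We prove that $\Omega(n/\varepsilon)$ evaluations are necessary for growth exponent 3 and $n\ge 2\log_2(1/\varepsilon)$. Without the growth assumption, no constant ratio is achievable unless P = NP, which answers a question of those authors.

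**Keywords:** Combinatorial optimization; Non-linear Boolean programming; Logarithmic barrier; Dynamic programming; FPTAS

## 1. Introduction

Many planning problems divide a sequence of orders between two facilities, where the price of an order depends on the load that its facility has already received. Halman, Kellerer and Strusevich (2018) model such decisions as follows. Item $j$, $1\le j\le n$, has a positive integer weight $\alpha_j$ and is either *taken* ($x_j=1$) or *left* ($x_j=0$). Given capacities $0\le d_1\le\dots\le d_n$, the problem is

$$
\begin{aligned}
\text{Minimize}\quad & Z=\sum_{j=1}^n f_j\Big(\sum_{i=1}^j\alpha_ix_i\Big)x_j+\sum_{j=1}^n g_j\Big(\sum_{i=1}^j\alpha_i(1-x_i)\Big)(1-x_j)\\
\text{subject to}\quad & \sum_{j=1}^k\alpha_jx_j\le d_k,\quad 1\le k\le n,\qquad \mathbf x\in\{0,1\}^n.
\end{aligned}\tag{1}
$$

The functions $f_j$ and $g_j$ are non-negative and non-decreasing.

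### 1.1. An example: scheduling with rejection

Let the items be jobs with processing times $\alpha_j$ and deadlines $d_j$. Accepted jobs run in index order on one machine, and job $j$ incurs a cost $f_j$ of its completion time. This cost may contain jumps, such as fixed penalties for lateness. Rejected jobs run in index order at a subcontractor, whose charge $g_j$ depends on the completion time there. Halman et al. (2018) describe this application and others in transportation, storage and maintenance.

### 1.2. Assumptions and results

Let $Z^*$ be the optimum of (1). An FPTAS finds, for every $\varepsilon\in(0,1]$, a feasible solution of cost at most $(1+\varepsilon)Z^*$ in time polynomial in the input length and $1/\varepsilon$. We write
$$A_j=\sum_{i\le j}\alpha_i,\qquad A=A_n,\qquad Z^{UB}=4+\sum_{j=1}^n g_j(A_j),\qquad \mathcal L=\log_2(2A/\varepsilon).$$
Leaving every item is feasible, so $Z^*\le Z^{UB}$.

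Throughout, each function value is either 0 or at least 1, as holds for integer costs. A function evaluation, an arithmetic operation, a rounding, an exponential and a logarithm each take unit time. We do not analyze bit complexity.

Our algorithms need the growth condition of Halman et al. (2018): for a known constant $r\ge1$ and all $j$,
$$g_j(y')\le (y'/y)^r g_j(y)\qquad\text{for all integers } y'\ge y\ge1.\tag{2}$$
It holds, for instance, for polynomials of degree at most $r$ with non-negative coefficients. No growth condition is placed on $f_j$.

Under (2), Theorem 1 of Halman et al. (2018) gives time $\tilde O(n^3/\varepsilon^2)$, and their Theorem 3 states time $\tilde O(n^2/\varepsilon)$. Here $\tilde O$ hides powers of the logarithms of the numerical data and of $1/\varepsilon$. We know of no better published bound for the general problem.

The main result of this paper is that, under (2), problem (1) admits a deterministic FPTAS with running time
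$$\tilde O\Big(\min\Big\{\frac{n^{3/2}}{\varepsilon},\ \frac{n}{\varepsilon^{5/3}}\Big\}\Big).$$
The scheme with the second bound makes $\tilde O(n/\varepsilon)$ function evaluations. This number is optimal up to logarithmic factors for $r=3$ and $n\ge2\log_2(1/\varepsilon)$. We also show that (2) cannot be dropped unless P = NP.

Section 2 reviews related methods. Sections 3 and 4 present the two schemes, Section 5 proves the negative results, and Section 6 concludes.

## 2. Approaches to faster FPTASs

The usual route to an FPTAS is to delete similar states from a dynamic program. Woeginger (2000) and Kovalyov and Kubiak (2012) give general conditions under which this works. Halman, Klabjan, Li, Orlin and Simchi-Levi (2014) approximate value functions by $K$-approximation sets. Alon and Halman (2021, 2022) simplify that method and obtain strongly polynomial schemes for monotone dynamic programs. Problem (1) is not directly monotone, because extra left weight lowers the future $f$-costs but raises the future $g$-costs.

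Trimming at each of $n$ stages, with an error proportional to the spacing of the states, calls for about $n/\varepsilon$ states per stage. This accounts for the bound $n^2/\varepsilon$.

For special objectives one can use more structure. Xu (2012) and Kellerer and Strusevich (2013) give strongly polynomial schemes for quadratic knapsack problems related to the half-product. For the linear knapsack problem, Chan (2018) obtains, among other bounds, a randomized $\tilde O(n^{3/2}/\varepsilon)$ scheme. Chen, Lian, Mao and Zhang (2024) and Mao (2024) obtain $\tilde O(n+1/\varepsilon^2)$. These knapsack algorithms regroup the items, whereas the costs in (1) depend on their order. For the restricted shortest path problem, Ashvinkumar, Bernstein and Karczmarz (2024) beat the classical running time while allowing the constraint to be slightly violated. Our solutions satisfy all constraints exactly.

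We use several known ideas:

- the logarithmic barrier (Fiacco & McCormick, 1968);
- the quadratic decay of the error when a convex function is approximated by tangents (Burkard, Hamacher & Rote, 1991; Rote, 1992);
- divide-and-conquer merging of knapsack lists, as in Chan (2018);
- the decomposition of prefixes into dyadic intervals (Fenwick, 1994);
- the search for the magnitude of the optimum by approximate tests (Hassin, 1992).

The barrier turns each state into a line, so that trimming becomes the approximation of a convex function. It also creates a safety margin within which the non-linear costs can be treated as constants. All the required properties are proved below.

## 3. Minimization: FPTAS by thinning an envelope

Condition (2) is assumed in this section and the next.

### 3.1. Reduction to an additive guarantee

A *test* receives $V>0$ and $\delta\in(0,1/4]$, and returns either a feasible solution or nothing. Whenever $V\ge Z^*$, it must return a solution of cost at most $Z^*+5\delta V$.

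**Lemma 1.** *A solution of cost at most $(1+\varepsilon)Z^*$ can be found by $O(\log\log Z^{UB})$ tests with $\delta=1/5$, one test with $\delta=\varepsilon/20$, and $O(n)$ further work per test.*

**Proof.** Call an integer $i\ge0$ successful if the test with $V=2^i$ and $\delta=1/5$ returns a solution of cost at most $2V$. Every $i$ with $2^i\ge Z^*$ is successful. Bisection on $0,\dots,\lceil\log_2Z^{UB}\rceil$ therefore finds a successful $i$ such that $i=0$ or $i-1$ is unsuccessful.

For $V=2^{i+1}$ we have $Z^*\le V\le4\max\{Z^*,1\}$. The last test returns a solution of cost at most $Z^*+\varepsilon V/4$, which suffices if $Z^*\ge1$. If $Z^*=0$, then $V=2$, so the cost is below 1 and hence zero. □

### 3.2. A DP formulation with labels

Fix $V$ and $\delta$, and put
$$\xi=\frac{\delta}{60r},\quad \Lambda=\ln\frac{2A+1}{\xi},\quad \mu=\frac{\delta V}{\Lambda},\quad \kappa=602\,rV,\quad B=\frac{603\,r\Lambda^2}{\delta}.$$
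We have $\Lambda>6$, and $\log n=O(\Lambda)$ because $A\ge n$.

A feasible assignment of $x_1,\dots,x_j$ with left weight $s$ and cost $c$ has *value* $(c+\kappa\ln(1+s))/\mu$. The logarithmic term penalizes the effect of $s$ on later $g$-costs. A *label of stage $j$* is a pair $(s,\Phi)$ for which there is such an assignment with left weight $s$ and value at most $\Phi$. The cost of that assignment is then at most
$$\bar c(s,\Phi)=\mu\Phi-\kappa\ln(1+s).$$
Labels carry pointers from which their assignments can be recovered.

For $0\le s\le A_{k-1}$ and $i\in\{0,1,2\}$, define
$$T_k(s)=\begin{cases}f_k(A_k-s)/\mu,& A_k-s\le d_k,\\ +\infty,&\text{otherwise,}\end{cases}$$
$$L_k^i(s)=\frac1\mu\Big(e^{i\delta}g_k(s+\alpha_k)+\kappa\ln\frac{1+s+\alpha_k}{1+s}\Big).$$
Taking item $k$ adds $T_k(s)$ to the value. Leaving it is always feasible and adds $L_k^0(s)$. If $s\le s'\le s+\delta(1+s)/r$, then
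$$T_k(s')\le T_k(s),\qquad L_k^i(s')\le L_k^{i+1}(s)\quad(i=0,1).\tag{3}$$
Indeed, $\big((s'+\alpha_k)/(s+\alpha_k)\big)^r\le(1+\delta/r)^r\le e^\delta$, and the logarithmic term is decreasing in $s$.

For the analysis only, fix an optimal solution $\mathbf x^*$. Let $s_j^*$, $c_j^*$ and $\Phi_j^*$ be its left weight, cost and value after $j$ items. Put $\gamma_k=T_k(s^*_{k-1})$ if $x_k^*=1$, and $\gamma_k=L_k^2(s_{k-1}^*)$ otherwise. Let $\Gamma_j=\sum_{k\le j}\gamma_k$.

A label $(s,\Phi)$ of stage $j$ with $s\ge s_j^*$ has *lead* $u=s+\xi-s_j^*$ and *excess*
$$\Phi-\Gamma_j-\ln(u/\xi).\tag{4}$$
It is *good* if its excess is at most $\Lambda$. The last term of (4) is the barrier. It gives credit for a large lead, but never more than $\Lambda$.

**Lemma 2.** *If $V\ge Z^*$, then $\Gamma_n\le B$, and every good label $(s,\Phi)$ of stage $j$ satisfies*
$$\Phi\le B,\qquad \bar c(s,\Phi)\le c_j^*+5\delta V,\qquad u\le\frac{\delta(1+s_j^*)}{30r}.$$

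**Proof.** Since $e^{2\delta}-1\le3\delta$, we have $\Gamma_j\le\Phi_j^*+3\delta V/\mu=\Phi_j^*+3\Lambda$. A good label thus has $\Phi\le\Gamma_j+2\Lambda\le\Phi_j^*+5\Lambda$. Moreover,
$$\Phi_j^*+5\Lambda\le(1+602r\Lambda)\Lambda/\delta+5\Lambda\le B.$$
This proves the bounds on $\Gamma_n$ and $\Phi$.

Let $c$ be the cost of the label's assignment, and put $\omega=r\ln\frac{1+s}{1+s_j^*}\ge0$. Multiplying $\Phi\le\Phi_j^*+5\Lambda$ by $\mu$ gives
$$c+602V\omega\le\bar c(s,\Phi)+602V\omega\le c_j^*+5\delta V.\tag{5}$$
This proves the bound on $\bar c$. It also shows that $\omega\le1$, because $c_j^*\le V$.

Complete the assignment by $x^*_{j+1},\dots,x_n^*$. Since $s\ge s_j^*$, the result is feasible, and its remaining $f$-costs do not exceed those of $\mathbf x^*$. The argument of each remaining $g$-cost exceeds that in $\mathbf x^*$ by a factor of at most $(1+s)/(1+s_j^*)$. By (2) and the optimality of $\mathbf x^*$,
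$$Z^*\le c+e^\omega(Z^*-c_j^*).$$
Hence $c_j^*-c\le(e^\omega-1)V\le2\omega V$, and (5) yields $\omega\le\delta/120$. Therefore
$$s-s_j^*=(1+s_j^*)(e^{\omega/r}-1)\le\frac{\delta(1+s_j^*)}{60r}.$$
Adding $\xi$ gives the bound on $u$. □

### 3.3. Envelopes of lines

Let $P$ be a finite non-empty set of pairs $p=(s_p,\Phi_p)$ with integers $0\le s_p\le A$. Define
$$\varphi_p(t)=e^{-\Phi_p}(s_p+\xi-t),\qquad G(t)=\max_{p\in P}\varphi_p(t).$$
The *targets* are the integers $t$ with $-A\le t\le\max_p s_p$. At a target, $G(t)>0$, and $\varphi_p(t)>0$ exactly when $s_p\ge t$. The pair attaining $G(t)$ is called *best* at $t$, with ties resolved in favor of the smaller $\Phi_p$.

For labels of stage $j$, the excess (4) equals $\ln\xi-\Gamma_j-\ln\varphi_p(s_j^*)$. The label of least excess is therefore the best one at the unknown target $s_j^*$.

Let $q$ and $p$ be best at targets $t_0\le t$, respectively, and put
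$$\theta_1=\Phi_p-\Phi_q,\qquad\theta_2=\ln\big(G(t_0)/G(t)\big).$$
As $G$ is convex and decreasing, both quantities are non-negative and non-decreasing in $t$.

**Function Cut$(P,h)$**

**Step 1.** Compute the upper envelope $G$.

**Step 2.** Split the targets into *segments* from left to right. The segment that starts at $t_0$ contains all targets $t\ge t_0$ for which $\theta_2\le h$ and

- $\theta_1\le h$ in the *absolute* mode, or
- $\theta_1\le h\Phi_q$ in the *relative* mode, which is used for non-negative $\Phi$-values.

**Step 3.** For each segment return its *leader* $q$ and its *members*, which are the pairs that are best at some target of the segment.

An empty set has no segments. The envelope takes $O(|P|\log(2|P|))$ time (de Berg, Cheong, van Kreveld & Overmars, 2008). Step 2 then takes constant time per envelope piece and per segment, since on one piece the end of a segment is found from a linear inequality. The total number of members is at most $|P|$ plus the number of segments.

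**Lemma 3.** *Let $U=s_q+\xi-t_0$. If $\theta_1,\theta_2\le1/4$, then*

(a) $\varphi_q(t)\ge e^{-2\theta_1\theta_2}G(t)$;

(b) $\tfrac34U\le s_p+\xi-t\le\tfrac43U$, $\ t-t_0\le\tfrac13U$, *and* $\ 0\le s_p-s_q\le U$.

*If all $\Phi$-values lie in an interval of length $R$, then $\ln G$ varies by at most $R+\Lambda$ over the targets, and the absolute mode produces at most $1+(2R+\Lambda)/h$ segments.*

**Proof.** First,
$$e^{-\Phi_p}(t-t_0)=\varphi_p(t_0)-\varphi_p(t)\le G(t_0)-G(t)=(e^{\theta_2}-1)G(t).\tag{6}$$
Since $\varphi_p(t_0)\le\varphi_q(t_0)$, it follows that
$$G(t)-\varphi_q(t)\le(e^{-\Phi_q}-e^{-\Phi_p})(t-t_0)\le(e^{\theta_1}-1)(e^{\theta_2}-1)G(t).$$
The product $v=(e^{\theta_1}-1)(e^{\theta_2}-1)$ is at most $1.3\,\theta_1\theta_2<0.1$. Thus $-\ln(1-v)\le v/(1-v)\le2\theta_1\theta_2$, which proves (a).

Next, $s_p+\xi-t=e^{\Phi_p}G(t)=Ue^{\theta_1-\theta_2}$, and $e^{1/4}<4/3$. By (6),
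$$t-t_0\le Ue^{\theta_1}(1-e^{-\theta_2})\le(e^{1/4}-1)U\le U/3.$$
These two bounds give $s_p-s_q\le2U/3$. The inequality $s_p\ge s_q$ follows from $\varphi_p(t)\ge\varphi_q(t)>0$ and $\Phi_p\ge\Phi_q$.

Finally, at every target we have $\xi e^{-\max\Phi}\le G(t)\le(2A+1)e^{-\min\Phi}$. From the start of one segment to the start of the next, either the $\Phi$-value of the best pair rises by more than $h$, or $\ln G$ falls by more than $h$. The count follows. □

### 3.4. FPTAS design and analysis

**Algorithm Envelope**

**Step 1.** Put $h=\min\{1/4,\sqrt{\Lambda/(2n)}\}$ and $S_0=\{(0,0)\}$.

**Step 2.** For $k=1,\dots,n$, do the following.

(a) From each $(s,\Phi)\in S_{k-1}$, form $(s,\Phi+T_k(s))$ and $(s+\alpha_k,\Phi+L_k^0(s))$. Discard the pairs whose second component exceeds $B$.

(b) Apply Cut to the remaining pairs, in the absolute mode with parameter $h$. Let $S_k$ be the set of leaders.

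**Step 3.** If $S_n\ne\emptyset$, return the assignment of a label of $S_n$ that minimizes $\bar c$.

**Theorem 1.** *For problem (1) under condition (2), Algorithm Envelope and Lemma 1 give a deterministic FPTAS with running time*
$$O\big(n^{3/2}\mathcal L^3(\varepsilon^{-1}+\log\log Z^{UB})\big).$$

**Proof.** All stored pairs are labels. Let $V\ge Z^*$. We show by induction that $S_k$ contains a label of excess at most $2kh^2\le\Lambda$. This is clear for $k=0$.

Extend such a label of $S_{k-1}$ by the decision $x_k^*$. The lead does not change. By Lemma 2 and (3), $\Phi$ grows by at most $\gamma_k$, so the excess does not increase. The new label is good and hence survives Step 2(a). By Lemma 3(a), the leader of the segment containing $s_k^*$ has an excess that is larger by at most $2h^2$. This completes the induction.

Lemma 2 at stage $n$ now shows that the algorithm is a test. All $\Phi$-values passed to Cut lie in $[0,B]$, so $|S_k|=O(B/h)=O(\sqrt n\,\Lambda^2/\delta)$. Each stage takes $O(\sqrt n\,\Lambda^3/\delta)$ time. In every call made by Lemma 1, $\Lambda=O(\mathcal L)$. □

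## 4. Minimization: FPTAS by windows

Algorithm Envelope incurs an error at each of the $n$ stages. We now replace $n$ in this error count by $\tilde O(1/\delta)$.

By Lemma 3(b), the members of one segment lie close together relative to their leads. They can therefore share one estimate of each future cost for as long as their leads remain comparable. During that period they face a linear knapsack problem, which we treat first.

Put $m=\lfloor\log_2n\rfloor+1$. For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$.

### 4.1. Prefix lists for a linear knapsack problem

For sets of pairs, $\oplus$ denotes the set of all componentwise sums. A *linear instance* consists of a number $0<U\le2A+1$ and sets $D_0,\dots,D_\ell$, where $1\le\ell\le n$. Their elements are pairs $(z,\pi)$ with a non-negative integer *weight* $z$ and a *cost* $\pi$. We require the following.

- Every cost in $D_0$ is at least $1/4$.
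- For $i\ge1$, the set $D_i$ consists of $(0,0)$ and at most one pair of positive weight.
- Every pair satisfies $z\le4U\pi$.
- Every *$k$-selection*, meaning an element of $D_0\oplus\dots\oplus D_k$, has weight at most $A$.

For $h\le1/16$, define **Thin$(P,h)$** as follows. Delete from $P$ the pairs of cost greater than 4, and apply Cut in the relative mode with parameter $h$. For each leader $(z,\pi)$, return the discounted pair $(z,(1-2h^2)\pi)$.

Within a segment, $\theta_1\le h\pi\le1/4$ and $\theta_2\le h$, where $\pi$ is the leader's cost. The discount thus covers the error $2\theta_1\theta_2$ of Lemma 3(a). Consequently, for every $(z,\pi)\in P$ with $\pi\le4$ and every integer $t\in[-A,z]$, the output contains a pair $(z',\pi')$ with $z'\ge t$ and
$$\pi'-\ln(z'+\xi-t)\le\pi-\ln(z+\xi-t).\tag{7}$$

**Algorithm Prefix** (with a parameter $0<\zeta\le1/64$)

**Step 1.** Put $\eta=\zeta/(2m+2)$, and choose a power of two $b$ with $\eta^{-1/3}\le b<2\eta^{-1/3}$. *Coarse* thinning uses $h_0=\sqrt{\eta/2}$, and *fine* thinning uses $h_1=\sqrt{\eta/(2b)}$.

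**Step 2.** Compute a list $K(I)$ for each dyadic interval $I=(a2^i,(a+1)2^i]\subseteq(0,\ell]$ of length at least $b$.

(a) If $|I|=b$, start from $\{(0,0)\}$ and add the sets $D_k$, $k\in I$, one at a time, thinning finely after each addition. Then thin coarsely once.

(b) If $|I|>b$ and $I',I''$ are its halves, put $K(I)=\mathrm{Thin}(K(I')\oplus K(I''),h_0)$.

**Step 3.** Put $R_0=\mathrm{Thin}(D_0,h_0)$. For $k=1,\dots,\ell$, put
$$R_k=\begin{cases}\mathrm{Thin}(R_{k-1}\oplus D_k,\ h_1),& b\nmid k,\\ \mathrm{Thin}\big(R_{k'}\oplus K((k',k]),\ h_0\big),& b\mid k,\ \text{where }k'=k-2^{\nu(k)}.\end{cases}$$

**Lemma 4.** *Algorithm Prefix produces lists of size $O(\Lambda\eta^{-2/3})$ in time*
$$O\big(|D_0|\log(2|D_0|)+\ell\Lambda^2\eta^{-2/3}\log(\Lambda/\eta)\big).$$
*For $0\le k\le\ell$, the following hold.*

(a) *Every $(z,\pi)\in R_k$ arises from a $k$-selection of weight $z$ and cost at most $\pi/(1-\zeta)$.*

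(b) *Let $t$ be an integer such that all $k$-selections have weight at most $A+t$. Let $(z,\pi)$ be a $k$-selection with $\pi\le5/8$ and $z+\xi-t\ge3U/4$. Then $R_k$ contains a pair $(z',\pi')$ that satisfies (7), with $t\le z'<20U$ and $\pi'<4$.*

**Proof.** The list $R_k$ is given by an expression tree in which each of $D_0,\dots,D_k$ occurs once. A path from a leaf to the root meets at most $2m$ coarse and $2b$ fine thinnings. Each original cost is therefore multiplied by a factor between $1-2m\eta-2\eta=1-\zeta$ and 1. This proves (a).

It also shows that every pair in every intermediate list satisfies $z\le5U\pi$, and that every positive cost is at least $1/(10A+5)$. In a call of Thin, a new segment starts only in one of three cases: $\ln G$ has fallen by more than $h$; the leader's positive cost has grown by a factor greater than $1+h$; or that cost has become positive. Hence the output has size $O(\Lambda/h)$.

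There are $O(\ell)$ fine steps, each on $O(\Lambda/h_1)=O(\Lambda\eta^{-2/3})$ pairs. There are $O(\ell/b)$ merges of two coarse lists, each on $O(\Lambda^2/\eta)$ pairs. The time bound follows.

To prove (b), evaluate the tree from the leaves upwards, one operation at a time. Maintain one chosen pair from each current subexpression, starting with the components of $(z,\pi)$. Let $(z',\pi')$ be the sum of the chosen pairs. We maintain $z'\ge t$ and (7), both of which hold initially.

Whenever they hold, the bounds $z'\le5U\pi'$ and $z+\xi-t\ge3U/4$ give
$$\pi'\le\frac58+\ln\Big(1+\frac{20}{3}\pi'\Big).$$
This inequality fails at $\pi'=4$ and at every larger value. Thus $\pi'<4$ and $z'<20U$.

At an operation $\oplus$, add the two chosen pairs, which leaves $(z',\pi')$ unchanged. At an operation Thin, the chosen pair $(z_0,\pi_0)$ has $\pi_0\le\pi'<4$. The integer $t'=t-(z'-z_0)$ lies in $[-A,z_0]$, because $t\le z'\le A+t$. Replace the chosen pair by the one that the guarantee of Thin supplies for target $t'$. This preserves the invariant. At the root, the chosen pair is the required element of $R_k$. □

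### 4.2. Windows

Put
$$\lambda=\frac{\Lambda}{2B},\qquad\zeta=\frac{\lambda}{40(m+1)},\qquad \ell_0=n,\qquad \ell_j=\min\{2^{\nu(j)},n-j\}\quad(1\le j<n).$$

Suppose that labels of stage $j<n$ have been cut in the absolute mode with $h=1/4$. Each segment opens a *window*, which covers the items $j+1,\dots,j+\ell_j$. Let $t_0$ be the segment's first target and $q$ its leader. Set
$$U=s_q+\xi-t_0,\qquad\sigma_j=s_q,\qquad\beta_j=\Phi_q-\tfrac14.$$

The window follows a single *reference trajectory* $\sigma_k$. It charges $T_k(\sigma_{k-1})$ for taking item $k$ and $L_k^1(\sigma_{k-1})$ for leaving it. For $k=j+1,\dots,j+\ell_j$, put
$$\pi_k=L_k^1(\sigma_{k-1})-T_k(\sigma_{k-1})\in[-\infty,\infty),\qquad a_k=\min\{1,\alpha_k/U\}.$$

- If $\pi_k\le a_k/4$, the item is *forced*. The reference leaves it, so $\sigma_k=\sigma_{k-1}+\alpha_k$ and $\beta_k=\beta_{k-1}+L_k^1(\sigma_{k-1})$.
- Otherwise the reference takes it, so $\sigma_k=\sigma_{k-1}$ and $\beta_k=\beta_{k-1}+T_k(\sigma_{k-1})$. Such an item is *optional* if $\alpha_k\le U$.

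Let $D_0$ consist of the pairs $(s-\sigma_j,\Phi-\beta_j)$ over all members $(s,\Phi)$ of the segment. Their costs lie in $[1/4,1/2]$, and by Lemma 3(b) their weights lie in $[0,U]$. Put $D_{k-j}=\{(0,0),(\alpha_k,\pi_k)\}$ if item $k$ is optional, and $D_{k-j}=\{(0,0)\}$ otherwise.

A $(k-j)$-selection of weight $z$ specifies an assignment. Start from the chosen member, leave the forced items and the chosen optional items, and take the rest. Its left weight is $\sigma_k+z\le A$. An optional item satisfies $\alpha_k<4U\pi_k$, so these sets form a linear instance.

Run Algorithm Prefix on it. For $j\le k\le j+\ell_j$, define
$$O_k=\Big\{\Big(\sigma_k+z,\ \beta_k+\frac{\pi}{1-\zeta}\Big):(z,\pi)\in R_{k-j},\ z\le\frac{\delta(1+\sigma_j)}r\Big\}.$$
For $j<k\le j+\ell_j$, define also
$$O_k'=\big\{(s+\alpha_k,\ \Phi+L_k^1(\sigma_{k-1})):(s,\Phi)\in O_{k-1}\big\}.$$

**Lemma 5.** *All elements of $O_k$ and $O_k'$ are labels of stage $k$.*

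**Proof.** For an element of $O_k$, take the selection given by Lemma 4(a) and the assignment it specifies. After any item $i$, $j\le i\le k$, its left weight lies between $\sigma_i$ and $\sigma_i+z\le\sigma_i+\delta(1+\sigma_i)/r$. By (3), each increment of its value is at most the window's charge.

These charges are finite, since an item with $T_i(\sigma_{i-1})=\infty$ is forced. So the assignment is feasible. Its value is at most $\beta_k$ plus the cost of the selection, as required. One more application of (3) gives the claim for $O_k'$. □

### 4.3. FPTAS design and analysis

**Algorithm Windows**

**Step 1.** Put $P_0=\{(0,0)\}$ and $P_1=\dots=P_n=\emptyset$.

**Step 2.** For $j=0,\dots,n-1$, do the following.

(a) Apply Cut to $P_j$, in the absolute mode with $h=1/4$, and open a window for each segment.

(b) For each of these windows and each $k$ with $j<k\le j+\ell_j$, add to $P_k$ the labels of $O_k\cup O_k'$ with $\Phi\le B$.

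**Step 3.** If $P_n\ne\emptyset$, return the assignment of a label of $P_n$ that minimizes $\bar c$.

Let $E_j$ be the least excess of a label in the completed set $P_j$. Put $E_j=\infty$ if no label of $P_j$ has $s\ge s_j^*$. The next lemma shows that a suitable window either lasts to its end or stops for a reason that pays for its error.

**Lemma 6.** *Let $V\ge Z^*$, $j<n$ and $E_j+5\zeta\le\Lambda$. Then there is a stage $k$, $j<k\le j+\ell_j$, such that $E_k\le E_j+5\zeta$ and at least one of the following holds:*

(i) $k=j+\ell_j$;

(ii) $E_k\le E_j+5\zeta-1/5$;

(iii) $\Gamma_k-\Gamma_j\ge1/8$.

**Proof.** Let $p\in P_j$ be best at $s_j^*$, and let $u$ be its lead. Its excess is $E_j$, so it is good. Consider the window of the segment containing $s_j^*$. Lemmas 2 and 3(b) give
$$\tfrac34U\le u\le\tfrac43U,\qquad\tfrac23U\le\sigma_j+\xi-s_j^*\le U,\qquad20U\le\delta(1+s_j^*)/r.\tag{8}$$

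Among the items $j+1,\dots,k$, the reference and $\mathbf x^*$ can differ in two ways.

- Let $X_k$ be the sum of $a_i$ over the forced items that $\mathbf x^*$ takes.
- Let $Y_k$ be the sum of $\pi_i$ over the non-forced items that $\mathbf x^*$ leaves.

Both sums are non-decreasing in $k$. Call $k$ *regular* if $X_k<1$ and $Y_k<1/8$. Stage $j$ is regular.

*Charges after a regular stage.* If $Y_k<1/8$, the items counted in $Y_k$ have $\sum a_i\le4Y_k<1/2$. They are therefore optional, and their total weight is less than $U/2$. If also $X_k<1$, the items counted in $X_k$ have total weight $UX_k<U$.

For regular $k$, (8) now gives $0<\sigma_k+\xi-s_k^*<2U$. By integrality and (8),
$$s_k^*\le\sigma_k\le s_k^*+\delta(1+s_k^*)/r.$$
By (3), we obtain:

$$\text{if } i-1\text{ is regular, the window's charge for the decision }x_i^*\text{ is at most }\gamma_i.\tag{9}$$

*A label in $O_k$.* Suppose that $Y_k<1/8$, and that $k=j$ or $k-1$ is regular. Then $X_k<2$. We claim that $O_k$ contains a label of excess at most
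$$E_j-X_k/5+5\zeta.\tag{10}$$

Let $(z,\pi)$ be the selection made of $p$ and the items counted in $Y_k$. Its cost is $\pi\le1/2+1/8$. Its decisions agree with $\mathbf x^*$ except on the items counted in $X_k$. By (9), such an item is charged $T_i(\sigma_{i-1})+\pi_i\le\gamma_i+a_i/4$, and every other item is charged at most $\gamma_i$. Consequently,
$$\beta_k+\pi\le\Phi_p+\Gamma_k-\Gamma_j+X_k/4,\qquad \sigma_k+z+\xi-s_k^*\ge u+UX_k.$$
The expression (4) for the pair $(\sigma_k+z,\beta_k+\pi)$ is thus at most
$$E_j+X_k/4-\ln(1+3X_k/4)\le E_j-X_k/5.$$
The last step uses $\ln(1+3X/4)\ge\frac X2\ln\frac52\ge0.45X$ for $0\le X\le2$, which follows from concavity.

Apply Lemma 4(b) with $t=s_k^*-\sigma_k$. Its hypotheses hold, since all selections have weight at most $A-\sigma_k\le A+t$, and $z+\xi-t\ge u\ge3U/4$. The resulting pair $(z',\pi')$ has $z'<20U\le\delta(1+\sigma_j)/r$, so it contributes a label to $O_k$. Dividing $\pi'<4$ by $1-\zeta$ adds at most $5\zeta$. This proves the claim.

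*Choice of $k$.* If $j+\ell_j$ is regular, (10) gives (i). Otherwise, let $k$ be the first stage that is not regular.

If $X_k\ge1$, then item $k$ is counted in $X_k$. Hence $Y_k=Y_{k-1}<1/8$, and (10) gives (ii).

In the remaining case $Y_k\ge1/8$, and $\mathbf x^*$ leaves item $k$. By (9), each item counted in $Y_k$ has $\pi_i\le L_i^1(\sigma_{i-1})\le\gamma_i$, so (iii) holds. By (10), $O_{k-1}$ contains a label of excess at most $E_j+5\zeta$. Its successor in $O_k'$ has the same lead and, by (9), no larger excess.

In every case the label found at stage $k$ is good. By Lemma 2, it enters $P_k$. □

**Theorem 2.** *For problem (1) under condition (2), Algorithm Windows and Lemma 1 give a deterministic FPTAS with running time*
$$O\big(n\mathcal L^8(\varepsilon^{-5/3}+\log\log Z^{UB})\big).$$
*It evaluates the functions $f_j$ and $g_j$ only $O\big(n\mathcal L^3(\varepsilon^{-1}+\log\log Z^{UB})\big)$ times.*

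**Proof.** By Lemma 5, any returned solution is feasible. Let $V\ge Z^*$, and set $\nu(0)=m$. Starting from $j=0$, where $E_0=0$, apply Lemma 6 repeatedly. We claim that every visited stage $j<n$ satisfies
$$E_j\le\lambda\Gamma_j+5\zeta\,\nu(j).\tag{11}$$
This inequality implies
$$E_j+5\zeta\le\lambda B+5\zeta(m+1)=\Lambda/2+\lambda/8\le\Lambda,$$
so Lemma 6 applies at $j$. Let $k$ be the stage it provides. If $k=n$, then $E_n\le\Lambda$ and we stop.

Suppose $k<n$. In case (i) we have $j\ge1$ and $k=j+2^{\nu(j)}$. Hence $\nu(k)\ge\nu(j)+1$, and (11) holds at $k$. In cases (ii) and (iii), using $\lambda\le1$,
$$E_k\le E_j+5\zeta+\lambda(\Gamma_k-\Gamma_j)-\lambda/8\le\lambda\Gamma_k+5\zeta(m+1)-\lambda/8=\lambda\Gamma_k.$$
Thus (11) is maintained, and $P_n$ contains a good label. By Lemma 2, the algorithm is a test.

We turn to the running time. Each stage opens $O(B)$ windows, by Lemma 3. For a given $k$, at most $m+1$ stages $j$ satisfy $j<k\le j+\ell_j$, namely one for each value of $\nu(j)$. The total length of all windows is therefore
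$$O(nmB)=O(n\Lambda^3/\delta).$$
This also bounds the number of function evaluations, since they occur only on reference trajectories.

We have $1/\eta=O(m^2\Lambda/\delta)=O(\Lambda^3/\delta)$. Apart from processing $D_0$, Lemma 4 gives $O(\Lambda^5\delta^{-2/3})$ time per item of a window. The total is $O(n\Lambda^8\delta^{-5/3})$.

Each set $P_k$ has size $O(mB\Lambda\eta^{-2/3})=O(\Lambda^6\delta^{-5/3})$. The sets $D_0$ of the windows opened at stage $k$ have total size $O(|P_k|+B)$. Cutting and sorting these sets stays within the same time bound, as does backtracking. Lemma 1 completes the proof. □

## 5. Limits of extension

### 5.1. Dropping the growth condition

Halman et al. (2018, Section 6) ask whether (1) admits an FPTAS for general non-decreasing functions. A direct reduction from Partition (Garey & Johnson, 1979) answers this question.

**Theorem 3.** *Without condition (2), problem (1) has no polynomial-time algorithm with a constant approximation ratio unless P = NP. This holds even if $f_j\equiv1$, all $d_j$ are equal, and all $g_j$ equal one convex function with two linear pieces.*

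**Proof.** Fix an integer $M\ge1$. Given a Partition instance $\alpha_1,\dots,\alpha_n$ with sum $2H$, put
$$d_j=H,\qquad f_j\equiv1,\qquad g_j(y)=1+nM\max\{0,y-H\}.$$
If a subset of weight $H$ exists, taking it costs $n$ in total. Otherwise every feasible solution leaves weight greater than $H$, and its last left item costs more than $nM$. An $M$-approximation algorithm would distinguish these cases. □

Theorem 3 of Halman et al. (2018) also asserts an FPTAS when the growth condition is imposed on the functions $f_j$ alone. Constant functions satisfy that condition, so this part of their statement cannot hold unless P = NP. Our proofs do not use it.

### 5.2. The number of function evaluations

**Theorem 4.** *Let $\varepsilon\le1/4$ and $n\ge2\log_2(1/\varepsilon)$. Suppose an algorithm accesses the cost functions only by evaluating them. If it finds a $(1+\varepsilon)$-approximate solution with probability at least $2/3$ on every $n$-item instance satisfying (2) with $r=3$, then it needs $\Omega(n/\varepsilon)$ evaluations in the worst case. This holds for instances with $A$ and $Z^{UB}$ polynomial in $n/\varepsilon$.*

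**Proof.** Let $C=2^q$ be the largest power of two not exceeding $1/(2\varepsilon)$. Define a base instance as follows.

- For $j\le q$, put $\alpha_j=2^{j-1}$, $f_j\equiv2^{j-1}$ and $g_j\equiv0$.
- For $j>q$, put $\alpha_j=C$, $f_j\equiv0$ and $g_j(y)=y$.
- Put $d_k=A-C$ for all $k$.

A solution is feasible exactly when it leaves an item $j>q$. Suppose it leaves exactly one such item, together with weight $s$ from the first $q$ items. Then its cost is $(C-1-s)+(s+C)=2C-1$. Leaving two or more such items costs at least $4C-1$.

For each $j>q$ and each integer $y$ with $C\le y<2C$, form a variant in which the single value $g_j(y)$ is lowered to $y-1$. Monotonicity is preserved. Condition (2) with $r=3$ need only be checked for consecutive arguments, and it holds because $(y+1)/(y-1)\le(1+1/y)^3$ for $y\ge2$.

Each variant has a unique solution of cost $2C-2$, and different variants have different such solutions. Every other solution costs at least $2C-1>(1+\varepsilon)(2C-2)$. The number of variants is $F=(n-q)C\ge n/(8\varepsilon)$.

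Consider an algorithm that makes at most $N$ evaluations, and fix its random choices. On the base instance it inspects the altered values of at most $N$ variants. On all other variants it returns the same solution, which is acceptable for at most one of them. Its success probability on a uniformly random variant is therefore at most $(N+1)/F$. Hence $N\ge2F/3-1$. □

## 6. Conclusion

Under the growth condition (2), problem (1) can be approximated in time almost linear in the number of items, with arbitrary non-decreasing taking costs and exact feasibility. In the evaluation model with $r=3$, Theorem 4 shows that the exponent of $1/\varepsilon$ in Theorem 1 and the exponent of $n$ in Theorem 2 are each optimal. It also shows that the evaluation count in Theorem 2 is optimal up to logarithmic factors.

A gap remains in the total running time. The better of our two schemes takes $\tilde O((n/\varepsilon)^{9/7})$ time, as a weighted geometric mean of the two bounds shows, while the lower bound is $\Omega(n/\varepsilon)$. Neither scheme is strongly polynomial, and we have not optimized the constants or logarithmic factors. We have also not treated the maximization version of (1).

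## References

Alon, T., & Halman, N. (2021). Automatic generation of FPTASes for stochastic monotone dynamic programs made easier. *SIAM Journal on Discrete Mathematics, 35*, 2679–2722.

Alon, T., & Halman, N. (2022). Strongly polynomial FPTASes for monotone dynamic programs. *Algorithmica, 84*, 2785–2819.

Ashvinkumar, V., Bernstein, A., & Karczmarz, A. (2024). Faster approximation algorithms for restricted shortest paths in directed graphs. arXiv:2410.17179.

Burkard, R. E., Hamacher, H. W., & Rote, G. (1991). Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics, 38*, 911–924.

Chan, T. M. (2018). Approximation schemes for 0-1 knapsack. In *Proceedings of SOSA 2018*.

Chen, L., Lian, J., Mao, Y., & Zhang, G. (2024). A nearly quadratic-time FPTAS for knapsack. In *Proceedings of STOC 2024*.

de Berg, M., Cheong, O., van Kreveld, M., & Overmars, M. (2008). *Computational geometry: Algorithms and applications* (3rd ed.). Springer.

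Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience, 24*, 327–336.

Fiacco, A. V., & McCormick, G. P. (1968). *Nonlinear programming: Sequential unconstrained minimization techniques*. Wiley.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. Freeman.

Halman, N., Kellerer, H., & Strusevich, V. A. (2018). Approximation schemes for non-separable non-linear Boolean programming problems under nested knapsack constraints. *European Journal of Operational Research, 270*, 435–447.

Halman, N., Klabjan, D., Li, C. L., Orlin, J., & Simchi-Levi, D. (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics, 28*, 1725–1796.

Hassin, R. (1992). Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research, 17*, 36–42.

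Kellerer, H., & Strusevich, V. A. (2013). Fast approximation schemes for Boolean programming and scheduling problems related to positive convex half-product. *European Journal of Operational Research, 228*, 24–32.

Kovalyov, M. Y., & Kubiak, W. (2012). A generic FPTAS for partition type optimisation problems. *International Journal of Planning and Scheduling, 1*, 209–233.

Mao, X. (2024). $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time. In *Proceedings of STOC 2024*.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing, 48*, 337–361.

Woeginger, G. J. (2000). When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing, 12*, 57–74.

Xu, Z. (2012). A strongly polynomial FPTAS for the symmetric quadratic knapsack problem. *European Journal of Operational Research, 218*, 377–381.
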